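\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Rl}{R_{\mathrm{list}}}
\newcommand{\Rk}{R_{\mathrm{key}}}
\newenvironment{pf}{\noindent{\it Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{The Price of Multicast under Worst-Case Bit Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary flips at most $pCn$ bits, anywhere, in an acyclic multicast network with mincut $C$ whose edges carry $n$ bits each. Nodes may perform arbitrary operations. We show that the max-flow min-cut theorem fails in this model, both for list decoding and for codes with a secret key shared by all nodes, and we determine the worst-case size of the failure as $p\to0$. In both settings any one sink can be served at the cut-set rate $1-H(p)$ per unit of mincut. The infimum of the multicast capacity over all networks is
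\[
1-H(p)-(1+o(1))\,p\log\log(1/p)
\]
for deterministic list decoding, and $1-H(p)-(1+o(1))\,p\log e$ with a key. For zero-error unique decoding we show that every network supports the rate $1-H(2p)-O(p\log\log(1/p))$. This matches the redundancy of the classical Gilbert-Varshamov bound to first order, regardless of the number of edges.
\end{abstract}

\section{Introduction}
A source multicasts a message over a network with $E$ edges and mincut $C$. Each edge carries $n$ bits, and an adversary distributes $pCn$ bit-flips among the edges as it pleases. What fraction of the mincut remains usable?

This model is due to Wang, Jaggi and Li~\cite{WJL}, and was developed further in~\cite{WJ}. There the internal nodes perform random linear network coding. In our normalization, the zero-error rate achieved is
\begin{equation}\label{eq:old}
1-\frac EC\,H\!\left(\frac{2pC}{E}\right),
\end{equation}
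which for every fixed $p$ becomes negative when $E/C$ is large. The accompanying converses also assume linear internal nodes. So two questions about the network itself remain.

First, must the rate deteriorate as the network grows, or can better internal nodes prevent this?

Second, is there a max-flow min-cut theorem? There is one for noiseless multicast~\cite{ACLY}, for a bounded number of corrupted packets~\cite{YC}, and for independent noisy links with known statistics~\cite{SYC}. There is also one for bit-flips with a single sink, since routing on $C$ disjoint paths turns the network into one link with $Cn$ bits and at most $pCn$ errors. The zero-error capacity of such a link is unknown. Its capacity under list decoding~\cite{Elias}, or with a secret key~\cite{Lipton}, is $1-H(p)$, so in these two settings there is an exact value to aim for.

We answer both questions for small $p$. Let $\Rl^*(p)$ and $\Rk^*(p)$ be the infima, over all networks, of the capacity with deterministic list decoding and with a key shared by all nodes. We prove that, as $p\to0$,
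\begin{align}
\Rl^*(p)&=1-H(p)-p\log\log\tfrac1p+O\!\left(p\log\log\log\tfrac1p\right),\label{eq:mainlist}\\
\Rk^*(p)&=1-H(p)-p\log e+o(p).\label{eq:mainkey}
\end{align}
Thus the mincut determines the leading term of the redundancy in every network, but it does not determine the second term. Moreover, the two capacities, which agree on a single link, differ on some networks. For zero-error decoding we replace~\eqref{eq:old} by $1-H(2p)-2p\log\log\frac1p-O(p)$, uniformly over all networks.

Cut-set bounds are known to be loose for packet errors when links have unequal capacities~\cite{KHEA}, or when the adversary is confined to some of the edges~\cite{BKR,HKKR}. They are also loose for certain relay channels in which the relay and the destination make correlated observations~\cite{ARY,WOX}. Here all edges are identical point-to-point links and all are vulnerable. The equivalence theorems of~\cite{KK} concern links with independent states, which a common budget rules out. To our knowledge, no converse for unrestricted nodes beyond the cut-set bound was known in the present model.

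The main tool is a quantity we call {\it exposure}, which measures how many errors can be located from the corrupted word. We show that processing which discards little information can remove little noise beyond the exposed errors. We then build a network, patterned on the Hamming code, in which unexposed errors from many links must all reach a sink and remain distinguishable there. An adversary who faces a deterministic code can avoid exposure almost entirely. With a key, the code can force some errors to be exposed. This is the reason for the difference between~\eqref{eq:mainlist} and~\eqref{eq:mainkey}.

\section{Model}
\subsection{Network model}
A network $\calG$ is a finite directed acyclic multigraph with $E$ edges, a source $s$, and a set of sinks. Each edge carries one packet in $\F_2^n$. The smallest mincut from $s$ to a sink is $C\ge1$.

Logarithms are binary. We write $H$ both for Shannon entropy and for the binary entropy function, and we often use $q\log(1/q)\le H(q)\le q\log(e/q)$. Put
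\[
L=\log(1/p),\qquad \ell=\log L .
\]
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $p\to0$, and are uniform over codes. The block-length is taken large after $p$ and the network are fixed, and $o_n(1)$ denotes a term that vanishes as $n\to\infty$.

\subsection{Code model}
\noindent{\bf Nodes:} A code of rate $R$ has $\lceil2^{RCn}\rceil$ messages. The packets leaving $s$ are arbitrary functions of the message $M$. The packets leaving any other node are arbitrary functions of those it receives.

\noindent{\bf Noise:} A vector $Z_g\in\F_2^n$ is added to the packet on each edge $g$. The only constraint is on the total Hamming weight: $\sum_g|Z_g|\le pCn$.\footnote{In~\cite{WJL,WJ} the budget is a fraction of all transmitted bits, so their $p$ is our $pC/E$.}

\noindent{\bf Performance of code:} We consider three criteria.
\begin{itemize}
\item A {\it zero-error code} is deterministic, and every sink recovers $M$ under every admissible noise pattern.
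\item A {\it list code} is deterministic, and under every admissible noise pattern every sink outputs a list of at most $2^{o_n(1)n}$ messages that contains $M$.
\item In a {\it keyed code} all operations may also depend on a finite random key $\Omega$, known to all nodes and hidden from the adversary. The adversary knows the code and the message, sees each packet as soon as it is determined, and releases the corrupted packets in any order consistent with the graph. The error probability must be $o_n(1)$, uniformly over messages, sinks and adversaries.
\end{itemize}
The suprema of the rates at which such codes exist for all large $n$ are $R_0(\calG,p)$, $\Rl(\calG,p)$ and $\Rk(\calG,p)$. Random noise on a minimum cut shows that each is at most $1-H(p)$ for $p<1/2$.

\noindent{\bf Normalized entropy:} In the converses $M$ is uniform, and we write
\[
\sH(A\mid B)=\tfrac1nH(A\mid B,\Omega).
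\]
Mutual information $\sI$ is normalized and conditioned in the same way. For deterministic codes $\Omega$ is constant.

\subsection{Toy Example}
This subsection is only motivation. Suppose that three links deliver $Y_1,Y_2,Y_3$, and that a sink receives $Y_1+Y_3$ and $Y_2+Y_3$. An isolated flip appears at the sink as $(1,0)$, $(0,1)$ or $(1,1)$, according to the link it hit. If $2pn$ random flips are spread over the three links, the noise at the sink has entropy $2H(p)+2p\log(3/2)+o(p)$ per position. This exceeds the $2H(p)$ available on the cut. With the $w\times K$ parity-check matrix of a Hamming code, the excess is about $p\log(K/w)$ per received bit.

\noindent{\it Benchmark 1:} Purely end-to-end correction must allow for errors spread over all edges. This accounts for the term $2p\log(E/C)$ in the redundancy of~\eqref{eq:old}.

\noindent{\it Benchmark 2:} As discussed in~\cite{WJL}, one can correct $\varepsilon n$ errors on each link and treat the at most $pC/\varepsilon$ failed links as corrupted packets. The rate is about $(1-H(2\varepsilon))(1-2p/\varepsilon)$. This does not involve $E$, but even for the best $\varepsilon$ the redundancy has order $\sqrt{pL}$, far above $H(p)$.

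\noindent{\it Our approach:} We keep the link codes, but charge a failed link only for the number of noise patterns it can have suffered. Then $\varepsilon\approx p/L$ costs only $O(p)$ in rate, and it limits the adversary to about $L$ links per unit of mincut. This gives the term $p\log L$. The converse must show that no nonlinear processing does substantially better, whether by correcting errors, by quantizing them away, or by making errors from different links look alike.

\section{Exposure}\label{sec:exp}
In this section and in Section~\ref{sec:ham}, $p$ is sufficiently small. Let $X,Z$ be random vectors in $\F_2^n$, let $Y=X+Z$, and let $V$ be a further finite random variable. We write $Y(i)$ for the $i$th bit of $Y$, and $\bi$ for an independent uniform index in $\{1,\dots,n\}$. Put $\alpha=p^{1-2/\ell}$.

\begin{definition}
An {\it observation} is a random variable generated from $(Y,V,\Omega)$ and fresh randomness. A {\it guess} is an observation $B\subseteq\{1,\dots,n\}$ with $\Pr(\bi\in B)\le\alpha$. The {\it exposure} of $Z$ is
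\[
\xi=\sup_{\text{guesses }B}\Pr\big(\bi\in B,\ Z(\bi)=1\big).
\]
\end{definition}

The first lemma bounds the noise entropy that an observation can forget. Let
\[
\Psi(q,r)=(q+r)H\!\left(\frac q{q+r}\right)=q\log\Big(1+\frac rq\Big)+r\log\Big(1+\frac qr\Big).
\]
This function increases in both arguments, and its last term is at most $q\log e$.

\begin{lemma}\label{lem:predict}
Suppose $\Ex|Z|\le qn$, and let $W$ be an observation with $\sH(Y\mid W)\le h\le pL^2$. Then
\[
\sH(Y\mid X,W)\le H(\xi)+\Psi(q,h\ell/L).
\]
\end{lemma}
\begin{pf}
Let $\hat Y(i)$ be the most likely value of $Y(i)$ given $Y(1),\dots,Y(i-1),W,\Omega$, and let $\pi_i\le1/2$ be its conditional error probability. By the chain rule, $\Ex H(\pi_\bi)\le h$. Put $\theta=p^{1/\ell}$. Let $U_i$ be the indicator of $\pi_i>\theta$, and let $S_i$ be the indicator that $\pi_i\le\theta$ and $Y(i)\ne\hat Y(i)$. Since $H(\pi)\ge\pi\log(1/\pi)$,
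\[
\Pr(U_\bi=1)\le h/\theta,\qquad \Pr(S_\bi=1)\le h/\log(1/\theta)=h\ell/L .
\]
As $2h/\theta\le\alpha$, the set $B=\{i:U_i=1\text{ or }S_i=1\}$ is a guess.

Let $D_i=X(i)+\hat Y(i)$. Both $U_i$ and $D_i$ are determined by $X,W,\Omega$ and the earlier bits of $Y$. The chain rule therefore gives
\[
\sH(Y\mid X,W)\le H(Z(\bi)\mid U_\bi,D_\bi).
\]
Write $Z(\bi)=Z'+Z''$, where $Z'=Z(\bi)$ if $\bi\in B$ and $Z'=0$ otherwise. Then $H(Z')\le H(\xi)$, since $\xi\le\alpha\le1/2$. When $U_i=0$ we have $D_i=Z(i)+S_i$ in $\F_2$. Hence $Z''=1$ only on the event $\{U_\bi=0,D_\bi=1\}$, and on that event $Z''=0$ forces $S_\bi=1$. So $H(Z''\mid U_\bi,D_\bi)\le\Psi(q,h\ell/L)$.
\end{pf}

Next we construct noise that is hardly exposed. The variational argument is modeled on the optimality conditions for rate-distortion test channels~\cite{Blahut}, with a small weight on the output entropy. For $0<q<1/2$, let $\nu$ be the law of $n$ independent Bernoulli$(q)$ bits conditioned on having weight at most $qn$. Put $\beta=4\ell/L$.

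\begin{lemma}\label{lem:tilt}
Suppose there is no key. For every law $\mu$ of $(X,V)$ there is a conditional law $Q$ of $Z$ given $(X,V)$, supported on $|Z|\le qn$, such that
\[
\kappa:=\tfrac1n\Ex\,D\big(Q(\cdot\mid X,V)\,\|\,\nu\big)\le\beta\big(1-\sH(Y\mid V)\big)
\qquad\text{and}\qquad \xi\le2q/L^2 .
\]
\end{lemma}
\begin{pf}
Among conditional laws supported on $|Z|\le qn$, let $Q$ minimize $n\kappa+\beta H(Y,V)$. A minimizer exists by compactness. Comparison with $Q=\nu$ gives the bound on $\kappa$.

We claim that $Q(z\mid x,v)>0$ whenever $\mu(x,v)\nu(z)>0$. Otherwise, moving conditional mass $\eta$ to $z$ would change the objective by at most $(1-\beta)\mu(x,v)\,\eta\log\eta$ plus a term of order $\eta$. This is negative for small $\eta$, which proves the claim.

Let $P$ be the law of $(Y,V)$ under $Q$. By the claim, the Lagrange conditions apply, and they give
\[
Q(z\mid x,v)=c(x,v)\,\nu(z)\,P(x+z,v)^\beta
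\]
for some $c(x,v)>0$ on the support of $\mu$. Set $c=0$ elsewhere, and define
\[
\Gamma(y,v)=\sum_z\mu(y+z,v)\,c(y+z,v)\,\nu(z).
\]
Then $P=P^\beta\Gamma$. By the claim, $\Gamma$ vanishes wherever $P$ does. So $\Gamma=P^{1-\beta}$ everywhere.

Let $y^i$ denote $y$ with its $i$th bit flipped. If $z(i)=1$, then $\nu(z)\le2q\,\nu(z^i)$, and $y+z=y^i+z^i$. Hence
\[
\Pr(Z(i)=1,Y=y,V=v)\le2q\,P(y,v)^\beta\,\Gamma(y^i,v)=2q\,P(y,v)^\beta P(y^i,v)^{1-\beta}.
\]
For a guess $B$, multiply by $\phi_i(y,v)=\Pr(i\in B\mid y,v)$, sum over $(y,v)$ and average over $i$. H\"older's inequality and $\phi_i^{1/\beta}\le\phi_i$ give
\[
\Pr(\bi\in B,Z(\bi)=1)\le2q\Pr(\bi\in B)^\beta\le2q\,p^{\beta/2}=2q/L^2 .
\]
\end{pf}

Independent noise can be exposed, but only by using up redundancy. The derivative identity in the next proof is the one behind the generalized area theorem~\cite{MMRU}.

\begin{lemma}\label{lem:area}
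Let $Z$ consist of independent Bernoulli$(q)$ bits, independent of $(X,V',\Omega)$, and let $V$ be generated from $V'$ and fresh randomness. Then $f(q)=\sH(X+Z\mid V')$ is nondecreasing on $[0,1/2]$, and for $0<q\le7p$,
\[
\xi\le(1+o(1))\,qf'(q)/L+q/L^2 .
\]
\end{lemma}
\begin{pf}
Let $a_i\le1/2$ be the conditional error probability of the best estimate of $X(i)$ from $V'$, $\Omega$ and the bits of $Y$ other than $Y(i)$. Put $b_i=a_i+q(1-2a_i)$. Differentiating with respect to the crossover probability of each coordinate separately gives
\[
f'(q)=\Ex\Big[(1-2a_\bi)\log\frac{1-b_\bi}{b_\bi}\Big].
\]
The integrand is nonnegative. With $a^*=\alpha L^2=p^{1-o(1)}$, it follows that $f'(q)\ge(1-o(1))L\Pr(a_\bi\le a^*)$.

The bit $Z(i)$ is independent of $a_i$. When $a_i>a^*$ we have $\Pr(Z(i)=1\mid Y,V',\Omega)\le q/b_i\le q/a^*$. Every guess can be generated from $(Y,V',\Omega)$ and fresh randomness. Therefore $\xi\le q\Pr(a_\bi\le a^*)+q\alpha/a^*$, as required.
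\end{pf}

\section{Main results}
Section~\ref{sec:ham} proves the two converses, Theorems~\ref{thm:listconv} and~\ref{thm:keyconv}. Section~\ref{sec:gv} gives codes for every network, in Theorems~\ref{thm:det} and~\ref{thm:key}. Theorems~\ref{thm:listconv} and~\ref{thm:det} together yield~\eqref{eq:mainlist}, and Theorems~\ref{thm:keyconv} and~\ref{thm:key} yield~\eqref{eq:mainkey}.

\subsection{Hamming-type bounds}\label{sec:ham}

\subsubsection{The networks}
Fix an integer $w$ with $2\le w\le\ell$, and put
\[
K=2^w-1,\qquad C=\lceil L^4\rceil,\qquad \lambda=\log\frac1{2p}=L-1 .
\]
A {\it gate} is an edge with two endpoints of its own, and it is the only edge leaving its tail or entering its head. A {\it cluster} has $w$ layers of gates. The first layer consists of $K^2$ {\it leaves}, each fed by one edge from $s$. For every two distinct gates in a layer other than the last, the next layer has a gate whose tail is fed by one edge from each of their heads. A set $F$ of gates in a cluster is {\it linked} if there are $|F|$ gate-disjoint paths that start at leaves and end at the members of $F$.

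The network $\calG_{p,w}$ has $3C$ disjoint clusters. For every choice of linked sets $F_1,\dots,F_{3C}$, one per cluster and possibly empty, with $\sum_c|F_c|\le C$, it has a sink. This sink is fed by one edge from the head of each chosen gate, and by $C-\sum_c|F_c|$ {\it direct edges} from $s$. Every sink has in-degree and mincut $C$.\footnote{To give the source out-degree $C$ as in~\cite{WJL}, add a new source joined to $s$ by $C$ edges. This cannot increase any capacity.}

Fix a sequence of list codes or keyed codes of rate $R$ on $\calG_{p,w}$. We will corrupt only leaves and direct edges. So the packet $Y_g$ delivered by a gate other than a leaf is a function of $\Omega$ and the packets delivered by its two parents.

Within a cluster, let $X$ be the tuple of packets sent into the leaves. A {\it local attack} adds random noise to these leaves, with a law that depends only on $X$. Its {\it cost} $t$ is the expected number of flips divided by $n$. Under a local attack, put
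\[
\loss(F)=|F|-\sI(X;Y_F).
\]
A {\it test of size $k$}, where $1\le k\le L^2$, consists of a linked set $F$ with $|F|\le k$ and a local attack that flips at most $2kpn$ bits with probability at least $1-1/n$. A cluster is {\it $\Delta$-robust} if every test satisfies
\begin{equation}\label{eq:robust}
\loss(F)\le\lambda t+k\Delta .
\end{equation}

\begin{lemma}\label{lem:global}
(a) Fix a sink, and run local attacks with independent randomness that together respect the budget with probability at least $1-C/n$. Then
\[
C(1-R)\ge\sum_c\loss(F_c)-o_n(1).
\]
(b) If $\Delta\ge0$ and $1-R<\lambda p+(\frac12-L^{-2})\Delta$, then for large $n$ fewer than $C$ clusters fail to be $\Delta$-robust.
\end{lemma}
\begin{pf}
Let $O$ consist of the packets delivered by the sink's gates and direct edges. An adversary can stop whenever it would exceed the budget. So Fano's inequality, in its list form where needed, gives $RC\le\sI(M;O)+o_n(1)$. Given $(M,\Omega)$, the clusters' outputs are independent, and each has a law determined by $\Omega$ and its own $X$. Subadditivity of $\sH(O)$ now gives (a).

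For (b), suppose that $C$ clusters fail. Choose violated tests in distinct clusters, with sizes $k_c$ summing to a number in $(C/2-L^2,C/2]$. Together they flip $N$ bits, where $N\le pCn$ with probability at least $1-C/n$. The sink for these sets has $C'\ge C/2$ direct edges. On those edges, flip a uniformly random set of $N'=\max(0,\lfloor pCn\rfloor-N)$ positions. Since $\log\binom{C'n}{N'}\ge\lambda N'$, this adds at least $\lambda\Ex N'/n$ to $\sH(O\mid M)$. The argument for (a) then gives
\[
C(1-R)+o_n(1)\ge\sum_c\loss(F_c)+\lambda\Big(pC-\sum_ct_c\Big)\ge\lambda pC+(C/2-L^2)\Delta .
\]
As $C\ge L^4$, this contradicts the hypothesis.
\end{pf}

The {\it redundancy} of a cluster is $\rho=1-\sH(X)/K^2$. The test consisting of all leaves and no noise shows that a $\Delta$-robust cluster has $\rho\le\Delta$.

\begin{lemma}\label{lem:tuple}
Every cluster has $K$ distinct leaves whose packets $X_1,\dots,X_K$ satisfy
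\[
\frac1K\sum_{j=1}^Kd_j\le\frac K{K-1}\,\rho,\qquad\text{where }d_j=1-\sH(X_j\mid X_{-j}).
\]
Here $X_{-j}$ denotes the other $K-1$ chosen packets.
\end{lemma}
\begin{pf}
Order the leaves at random. Let $r_k$ be the expectation of one minus the normalized entropy of the $k$th packet given the earlier ones. The $r_k$ are nonnegative and nondecreasing, and they sum to $K^2\rho$. So $r_K\le K^2\rho/(K^2-K+1)\le K\rho/(K-1)$. For a random choice of $K$ leaves, each $d_j$ has expectation $r_K$.
\end{pf}

\subsubsection{Accumulation of noise}
Label the leaves of Lemma~\ref{lem:tuple} by $1,\dots,K$. For $0\le a<w$, let $J_a$ be the set of labels whose $a$th binary digit is $1$. Since $|J_a|=2^{w-1}$, the cluster contains a complete binary tree of gates with leaf set $J_a$. Fix one such tree, and let $G_a$ be the packet delivered by its root. Write $G=(G_0,\dots,G_{w-1})$. The label $2^a$ belongs only to $J_a$, so the paths from the leaves $2^a$ to their respective roots are disjoint. Hence the set $F^*$ of the $w$ roots is linked.

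A {\it sequential attack} draws $Z_1,\dots,Z_K$ in order and sets $Y_j=X_j+Z_j$. The law of $Z_j$ depends only on $X_j$ and
\[
V_j=(Y_1,\dots,Y_{j-1},X_{j+1},\dots,X_K).
\]
Put $t_j=\Ex|Z_j|/n$ and $\sigma_j=\sH(Z_j\mid X_j,V_j)$. Let $\xi_j$ be the exposure of $Z_j$ with respect to $(Y_j,V_j)$. All later steps can be run from $(Y_j,V_j)$, so $G$ is an observation for every $j$.

The next lemma is the core of both converses. It says that essentially all the entropy of the unexposed errors on $K$ leaves reaches the $w$ roots.

\begin{lemma}\label{lem:core}
Let a cluster be $\Delta$-robust with $\Delta\le2p\ell$, and let $p\ell^4/L\le q\le2p\ell/K$. Consider a sequential attack with all $t_j\le q$ that flips at most $2p\ell n$ bits with probability at least $1-1/n$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_j\Big(H(\xi_j)+\max(0,\lambda t_j-\sigma_j)\Big)\le p\ell^2 .
\end{equation}
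Then $\loss(F^*)\ge\sum_j\big(\sigma_j-H(\xi_j)\big)-o(Kq)$.
\end{lemma}
\begin{pf}
{\it Step 1: A root nearly determines each of its leaves, given the others.}
For $j\in J_a$ put
\[
\delta_{a,j}=\sH\big(Y_j\mid G_a,(Y_i)_{i\in J_a\setminus\{j\}}\big).
\]
Let $F$ consist of the root of tree $a$ and the $w-1$ siblings along the path from leaf $j$ to that root. This set is linked. The packets $Y_F$ are determined by the conditioning in $\delta_{a,j}$. Also $\sH(Y_j,Y_F)\le w$, because $Y_j$ and the siblings determine $G_a$. Thus
\[
\delta_{a,j}\le w-\sH(Y_F)=\loss(F)-\sH(Y_F\mid X).
\]
Apply~\eqref{eq:robust}, with $k=\lceil\ell\rceil$, to the attack that draws all the $Z_i$ but adds only those with $i\in J_a$. This change has no effect on tree $a$. We obtain
\begin{equation}\label{eq:delta}
\delta_{a,j}\le\lambda\sum_{i\in J_a}t_i-\sH(G_a\mid X)+O(p\ell^2).
\end{equation}
In particular, $\delta_{a,j}=O(p\ell L)$.

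{\it Step 2: This estimate improves itself.}
For $i\in J_a$, let $V_i^a$ consist of the components of $V_i$ with labels in $J_a$. Together with $Z_{i+1},\dots,Z_K$, it determines every $Y_k$ with $k\in J_a\setminus\{i\}$. Hence
\[
\sH(Y_i\mid G_a,V_i^a)\le KH(q)+\delta_{a,i}=O(p\ell L).
\]
Since $q\ge p/L$, Lemma~\ref{lem:predict} gives
\begin{equation}\label{eq:first}
\sH(Y_i\mid X_i,G_a,V_i^a)\le H(\xi_i)+\Psi\big(q,O(p\ell^2)\big)\le H(\xi_i)+O(q\ell).
\end{equation}
By~\eqref{eq:hyp} and $Kq\le2p\ell$, the right sides of~\eqref{eq:first} sum over $i$ to $O(p\ell^2)$. Note that $\sH(Z_i\mid X,Z_{<i})=\sigma_i$, and that $(X,Z_{<i})$ determines $(X_i,V_i^a)$. Therefore
\[
\sH(G_a\mid X)\ge\sum_{i\in J_a}\sI(G_a;Z_i\mid X,Z_{<i})\ge\sum_{i\in J_a}\sigma_i-O(p\ell^2)\ge\lambda\sum_{i\in J_a}t_i-O(p\ell^2).
\]
Substituting in~\eqref{eq:delta} yields $\delta_{a,j}=O(p\ell^2)$.

{\it Step 3: The roots separate the leaves.}
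Fix $j$. For each $i>j$ there is an $a$ with $i\in J_a$ and $j\notin J_a$, namely the most significant digit at which $i$ and $j$ differ. For this $a$, the pair $(X_i,V_i^a)$ is determined by $V_j$ and $Y_{j+1},\dots,Y_{i-1}$, with no need for $Y_j$. The chain rule and~\eqref{eq:first} thus give $\sH(Y_{j+1},\dots,Y_K\mid V_j,G)=O(p\ell^2)$. Now take any $b$ with $j\in J_b$. Then
\[
\sH(Y_j\mid V_j,G)\le\sH(Y_{j+1},\dots,Y_K\mid V_j,G)+\delta_{b,j}=O(p\ell^2).
\]
Apply Lemma~\ref{lem:predict} again, with $W=(V_j,G)$. Since $q\ge p\ell^4/L$,
\[
\sH(Y_j\mid X_j,V_j,G)\le H(\xi_j)+\Psi\big(q,O(p\ell^3/L)\big)=H(\xi_j)+o(q).
\]
Finally,
\[
\loss(F^*)\ge\sH(G\mid X)=\sum_j\sI(G;Z_j\mid X,Z_{<j})\ge\sum_j\big(\sigma_j-\sH(Y_j\mid X_j,V_j,G)\big),
\]
which proves the lemma.
\end{pf}

\subsubsection{List codes}
Here we use many leaves, each with a small amount of noise chosen to avoid exposure.

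\begin{theorem}\label{thm:listconv}
For sufficiently small $p$ and $w=\lfloor\ell-4\log\ell\rfloor$,
\[
\Rl(\calG_{p,w},p)\le1-H(p)-p\ell+6p\log\ell+O(p).
\]
\end{theorem}
\begin{pf}
Put $\Delta=2p(\ell-6\log\ell)$. We show that for large $n$ no cluster is $\Delta$-robust. Lemma~\ref{lem:global}(b) then gives $1-R\ge\lambda p+(\frac12-L^{-2})\Delta$, which implies the theorem because $H(p)=\lambda p+O(p)$.

Suppose that a cluster is $\Delta$-robust. We have $L/(4\ell^4)\le K\le L/\ell^4$, so $q=2wp/K$ lies in the range allowed by Lemma~\ref{lem:core}. Define a sequential attack by applying Lemma~\ref{lem:tilt} to $(X_j,V_j)$ for $j=1,\dots,K$ in turn. It always flips at most $2wpn$ bits, and
\[
\sum_jH(\xi_j)\le KH(2q/L^2)=o(p).
\]

Let $\kappa_j$ be the divergence at step $j$, and let $\kappa=\sum_j\kappa_j$. By the chain rule for divergence, $\sI(X;Z_1,\dots,Z_K)\le\kappa$. Hence
\[
\sH(Y_j\mid V_j)\ge\sH(X_j\mid X_{-j},Z_1,\dots,Z_K)\ge1-d_j-\kappa,
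\]
and so $\kappa_j\le\beta(d_j+\kappa)$. Lemma~\ref{lem:tuple} and $\rho\le\Delta$ give $\sum_jd_j\le4Kp\ell$. Since $\beta K\le4/\ell^3$, summing over $j$ yields
\[
\kappa=O(p/\ell^2).
\]

For large $n$, the law $\nu$ is pointwise at most $3$ times the unconditioned Bernoulli$(q)$ law. This has two consequences. First,
\[
\sigma_j=\tfrac1n\Ex\log\frac1{\nu(Z_j)}-\kappa_j\ge t_j\log\frac1q-\kappa_j-o_n(1).
\]
Second, by convexity and superadditivity of divergence from a product law, the binary divergence $D(t_j\|q)$ is at most $\kappa_j+o_n(1)$. As $t_j\le q$, it is also at least $(q-t_j)^2/(2q)$. By Cauchy-Schwarz, the cost $t=\sum_jt_j$ satisfies
\[
t\ge Kq-\sqrt{2Kq(\kappa+o_n(1))}\ge(2w-1)p .
\]

Now $\log(1/q)-\lambda=\log(K/w)\ge\ell-5\log\ell-2>0$. So~\eqref{eq:hyp} holds, and Lemma~\ref{lem:core} gives
\[
\loss(F^*)-\lambda t\ge t\log(K/w)-o(wp)\ge2wp\big(\ell-5\log\ell-O(1)\big)>w\Delta .
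\]
This violates~\eqref{eq:robust} for a test of size $w$.
\end{pf}

\subsubsection{Keyed codes}
Without the key the adversary cannot use Lemma~\ref{lem:tilt}. Instead it looks for a noise level against which the leaves are poorly protected.

\begin{theorem}\label{thm:keyconv}
For $w=\lfloor\frac12\log\ell\rfloor$, as $p\to0$,
\[
\Rk(\calG_{p,w},p)\le1-p\log(e^2/p)+o(p)=1-H(p)-p\log e+o(p).
\]
\end{theorem}
\begin{pf}
Here $K\le\sqrt\ell$ and $K/w\to\infty$. Fix $\varepsilon\in(0,1)$, and choose $\eta\in(0,\varepsilon/2)$ with $\eta\log(7e/\eta)\le\varepsilon/2$. The $o(\cdot)$ terms below may depend on $\varepsilon$.

We may assume that $1-R\le p\log(e^2/p)$, which is less than $\lambda p+4p$. By Lemma~\ref{lem:global}(b), at least $2C$ clusters are $9p$-robust. Sorting them by redundancy gives a number $\rho_0\in[0,9p]$, a set of $C$ {\it low} clusters with redundancy at most $\rho_0$, and a disjoint set of $C$ {\it high} clusters with redundancy at least $\rho_0$. Put
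\[
q_0=(\rho_0+\varepsilon p)/\log e\ \in[\varepsilon p/2,\,7p].
\]

Consider a low cluster. Add independent Bernoulli$(q)$ noise to its $K$ labeled leaves, and let $f(q)=\frac1K\sum_j\sH(Y_j\mid X_{-j})$. By monotonicity and Lemma~\ref{lem:tuple}, for small $p$,
\[
f(q_0)-f(\eta p)\le1-f(0)\le\frac K{K-1}\rho_0<\rho_0+\frac{\varepsilon p}2
\le q_0\log e-\eta p\log\frac{eq_0}{\eta p}=\int_{\eta p}^{q_0}\log\frac{q_0}q\,dq .
\]
So some $q\in[\eta p,q_0]$, depending on the cluster, has $f'(q)\le\log(q_0/q)$. Use this $q$. Lemma~\ref{lem:area}, with $V'=X_{-j}$, bounds the average of the $\xi_j$ by
\[
\bar\xi=(1+o(1))\,\frac qL\log\frac{q_0}q+\frac q{L^2}.
\]
By concavity,
\[
\frac1K\sum_jH(\xi_j)\le\bar\xi\log\frac{eL^2}q=q\log\frac{q_0}q+o(q).
\]
Also $t_j=q$ and $\sigma_j=H(q)=q\log(e/q)-o(q)$. The left side of~\eqref{eq:hyp} is $O(Kp)$, and $Kq\le7p\sqrt\ell$. Thus Lemma~\ref{lem:core} applies, and gives
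\begin{equation}\label{eq:low}
\loss(F^*)\ge Kq\big(\log(e/q_0)-o(1)\big).
\end{equation}

Each such attack has cost $Kq\in[K\eta p,7Kp]$. Attack low clusters until the total cost lies in $[pC-8Kp,\,pC-Kp]$. This takes at most $C/(K\eta)\le C$ clusters, and the budget is exceeded with probability exponentially small in $n$. The roots of the attacked clusters number at most $wC/(K\eta)=o(C)$.

Choose the sink fed by these roots and by as many complete leaf sets of high clusters as fit. Each such leaf set has loss at least $K^2\rho_0$, and fewer than $K^2=o(C)$ direct edges remain. Lemma~\ref{lem:global}(a),~\eqref{eq:low} and $KL=o(C)$ give
\[
1-R\ge\rho_0+p\log\frac e{q_0}-o(p)=q_0\log e+p\log\frac e{q_0}-\varepsilon p-o(p).
\]
The function $q_0\log e+p\log(e/q_0)$ is minimized at $q_0=p$, where it equals $p\log(e^2/p)$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{pf}

{\it Note:} This proof uses only tests whose noise is independent of $X$. Restricting the definition of robustness to such tests shows that Theorem~\ref{thm:keyconv} holds even if the adversary sees neither the message nor any packet.

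\subsection{Gilbert-Varshamov-type bounds}\label{sec:gv}
Both schemes have three layers. On each edge, a binary linear link code carries $k$ information bits. It is decoded with fixed minimum-weight coset leaders, so the {\it residual error} in these $k$ bits depends only on the code and the noise on that edge.

Nodes treat the $k$ bits as an element of $\F_{2^k}$ and apply a linear network code. We use the standard fact that, over every sufficiently large field $\F_{2^k}$, some linear network code delivers an invertible transform of the source vector $x\in\F_{2^k}^C$ to each sink, on $C$ of its incoming edges~\cite{KM}.

After inverting its transform, a sink holds $x+u$, where $u$ is a function of the residual errors alone. An outer code removes $u$.

\subsubsection{Deterministic codes}
The first scheme combines the link codes of Benchmark~2 with the end-to-end counting argument of~\cite{WJL}.

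\noindent{\it Link code design:} Use a linear code with minimum distance greater than $2\varepsilon n$ and $k/n=1-H(2\varepsilon)-o_n(1)$~\cite{Var}.

\begin{theorem}\label{thm:det}
For every network $\calG$, every $0<p<1/2$ and every $0<\varepsilon<1/4$,
\begin{align*}
\Rl(\calG,p)&\ge1-H(2\varepsilon)-p\log(e/\varepsilon),\\
R_0(\calG,p)&\ge1-H(2\varepsilon)-2p\log(e/\varepsilon).
\end{align*}
At a positive rate that is $\gamma$ below the first bound, lists of size at most $1/\gamma$ suffice. In particular, as $p\to0$ and uniformly in $\calG$,
\[
\Rl(\calG,p)\ge1-H(p)-p\ell-O(p),\qquad R_0(\calG,p)\ge1-H(2p)-2p\ell-O(p).
\]
\end{theorem}
\begin{pf}
Noise of weight at most $\varepsilon n$ on an edge leaves no residual error, so we may replace it by zero. There are at most $(n+1)^E$ choices for the remaining weights $n_g$. For each choice, the number of noise patterns is at most
\[
\prod_{g:\,n_g>\varepsilon n}\binom n{n_g}\le\prod_{g:\,n_g>\varepsilon n}\Big(\frac{en}{n_g}\Big)^{n_g}\le\Big(\frac e\varepsilon\Big)^{pCn}.
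\]
So the set $\calU$ of possible values of $u$, over all sinks, satisfies $\log|\calU|\le(p\log(e/\varepsilon)+o_n(1))Cn$.

For a zero-error code, choose codewords greedily, deleting $x+\calU+\calU$ after choosing $x$. This gives at least $2^{kC}/|\calU|^2$ codewords whose sets $x+\calU$ are disjoint.

For a list code, choose the codewords independently and uniformly. For fixed $y$, the expected number of them in $y+\calU$ is at most $2^{-(\gamma-o_n(1))Cn}$. The probability that there are at least $m$ is at most the $m$th power of this number. For $m=\lfloor1/\gamma\rfloor+1$, a union bound over the at most $2^{Cn}$ values of $y$ succeeds.

The last two bounds follow by taking $\varepsilon=p/(2L)$, since then $H(2\varepsilon)=O(p)$ and $\log(e/\varepsilon)=L+\ell+O(1)$.
\end{pf}

\subsubsection{Keyed codes}
Errors of density $q$ cost about $\log(e/q)$ bits each, so sparse errors are the expensive ones. The second scheme corrects just enough of them to cap the average cost at $\lambda_0=\log(e/p)$. The use of a secret permutation and pad follows Lipton~\cite{Lipton}.

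\noindent{\it Link code design:} Fix small $\eta,\gamma>0$ and an integer $m$. For $0\le i\le m$ put
\[
q_i=p2^{-i\eta},\qquad r_i=\frac{\lambda_0}{\log(e/q_i)},
\]
and put $r_{m+1}=0$. Note that $r_0=1$. Divide the packet into blocks of lengths $(r_i-r_{i+1})n$, up to rounding. On block $i$ use a uniformly random linear code of rate $1-H(q_i)-\gamma$. Then permute all $n$ positions uniformly at random and add a uniform pad. These choices are independent across edges and are part of the key. The receiving node removes the pad and the permutation, and decodes each block.

\begin{theorem}\label{thm:key}
For every network $\calG$ and every $0<p<1/2$,
\[
\Rk(\calG,p)\ge1-p\log(e^2/p).
\]
\end{theorem}
\begin{pf}
Because of the pads, the transmitted packets are uniform and independent of the rest of the key. So the noise is also independent of the rest of the key, and we condition on it.

Consider an edge with $qn$ errors. By concentration for sampling without replacement, with probability $1-o_n(1)$ every block has error density within $n^{-1/3}$ of $q$. In that case, each block with $q_i\ge q$ is decoded correctly with probability $1-o_n(1)$, by a union bound over the competing error vectors of no greater weight.

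Suppose that other blocks remain, and let $i$ be the least index with $q_i<q$. These blocks have total length $r_in$, and
\[
r_iH(q)\le\frac{\lambda_0}{\log(e/q_i)}\,q\log\frac eq\le\lambda_0q .
\]
So they admit at most $2^{(\lambda_0q+o_n(1))n}$ error patterns with the stated densities. All these estimates are uniform in $q$.

Multiply over the edges, and sum over the at most $(n+1)^E$ choices of weights. We find that, with probability $1-o_n(1)$, the error $u$ lies in a set $\calU$ that is determined by the link codes and permutations, and has $\log|\calU|\le(\lambda_0p+o_n(1))Cn$. Include a uniformly random outer codebook in the key. By a union bound, the transmitted codeword is with probability $1-o_n(1)$ the only one in $x+u+\calU$, at any rate below $\lim k/n-\lambda_0p$.

It remains to bound the redundancy of the link code. For $i<m$,
\[
(r_i-r_{i+1})H(q_i)\le\frac{\lambda_0\,\eta\,q_i}{\log(e/q_{i+1})}\le\eta q_i,
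\]
and $r_mH(q_m)\le\lambda_0q_m$. Hence
\[
1-\lim\frac kn\le\frac{p\eta}{1-2^{-\eta}}+\lambda_0q_m+\gamma .
\]
Let $m\to\infty$, and then $\eta,\gamma\to0$. The right side tends to $p\log e$, and $p\log e+\lambda_0p=p\log(e^2/p)$.
\end{pf}

\subsection{Scale of Parameters}
The explicit bounds of Theorems~\ref{thm:det} and~\ref{thm:key} hold for every $0<p<1/2$. Their rates do not depend on the network, although the required block-length does. The sinks are assumed to know the network code, and no claim of computational efficiency is made.

The converses are asymptotic in $p$. Their networks depend on $p$ but not on $n$, and have mincut $\lceil L^4\rceil$ and depth $O(\ell)$. We have not optimized the constants, and the proofs require $p$ to be extremely small. For all such $p$, Theorems~\ref{thm:listconv} and~\ref{thm:key} show that the network of Theorem~\ref{thm:listconv} has $\Rl<\Rk$.

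For zero-error codes our bounds do not meet. In every network the redundancy lies between $(1-o(1))pL$ and $(2+o(1))pL$. This is the gap between the Hamming and Gilbert-Varshamov bounds that is already present on a single link.

\section{Conclusion}
Under a small network-wide budget of bit-flips, weak link codes prevent the rate from deteriorating with the size of the network. No choice of node operations, however, restores the max-flow min-cut theorem for list codes or keyed codes. As $p\to0$, the largest loss per unit of mincut is $(1+o(1))p\log\log(1/p)$ for the former and $(1+o(1))p\log e$ for the latter. It remains open to find the worst-case loss at a fixed value of $p$, and to decide whether zero-error multicast can be strictly harder than zero-error communication over a minimum cut.

\end{document}
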